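# When Self-consuming Loops Sharpen Their Own Attention: Model Collapse Begins in Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization guarantees for in-context transformers in Self-consuming Training Loops (STLs) use one bound on the attention weights for all generations. We ask what happens to these weights when each generation retrains them on its own mixed dataset. We answer this for a softmax head with $d$-dimensional inputs whose scale minimizes the leave-one-out in-context loss. Any constant proportion of real data keeps the scale within a factor of two of its clean optimum. When synthetic data accumulate instead, there is a critical dimension. For $d\le4$ the clean error rate persists for any polynomial number of generations. For $d\ge5$ the error grows as a power of the generation number, with an exponent that we determine, until almost the entire rate is lost. A cap on the growth of the weights prevents this in every dimension.

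## 1 Introduction

Generative models trained on the output of their predecessors can deteriorate, a phenomenon known as model collapse (Shumailov et al., 2024). Two remedies are standard. One reserves a constant proportion of each training set for real data (Bertrand et al., 2024). The other keeps all real and synthetic data (Gerstgrasser et al., 2024).

Fu et al. (2025) analyze both remedies for transformers in in-context learning, through their notion of recursive stability. Their bounds depend exponentially on a bound $B_W$ for the norm of the attention matrix, which is taken to be the same in every generation. But this norm is learned. A synthetic label shares noise with the labels that the model attended to when producing it. The next generation can lower its loss by attending more sharply, and sharper attention copies more noise.

Does this feedback stop, or does an STL drive its own attention weights into collapse? Our contributions are as follows.

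1. **Dynamics of Retrained Attention.** We reduce the training loss and the true risk to a scalar recursion. The reduction holds simultaneously over polynomially many generations, with data-dependent weights and reused real data.

2. **Stability under a Constant Proportion of Real Data.** Every proportion $\alpha>0$ stops the feedback, in every dimension.

3. **A Critical Dimension for Synthetic Data Augmentation.** With $n$ real examples and accumulating data, the excess risk of generation $j$ is $O(n^{-4/(d+4)})$ for $d\le4$. For $d\ge5$ it is $n^{-4/(d+4)}j^{\kappa_d+o(1)}$ with $\kappa_d>0$. The exponent depends on neither the target function nor the size of the synthetic batches.

## 2 Related Work

**Self-consuming Training Loops.** Accumulation keeps the error within a constant factor for linear regression (Gerstgrasser et al., 2024), exponential families (Dey & Donoho, 2024) and regular maximum likelihood (Barzilai & Shamir, 2025). Barzilai and Shamir also construct irregular families that collapse despite accumulation. Kazdan et al. (2024) study accumulating kernel density estimates and point out that the bandwidth matters. For prescribed bandwidths $cN^{-q}$ at sample size $N$, with $0<q<1$, Hilbert et al. (2026) bound the expected squared $L^2$ norm of such estimates on the line. Wang et al. (2026) obtain rates when fresh real data keep arriving, assuming a uniform rate for the learner.

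**Attention and Cross-validation.** Collins et al. (2024) show that training a softmax head selects the bandwidth of a Nadaraya–Watson estimator. We use their tokenization. Leave-one-out bandwidth selection is asymptotically optimal for independent data (Härdle & Marron, 1985). It is known to undersmooth when errors are positively correlated (Opsomer et al., 2001).

**Remark 1.** In an STL, the correlations are themselves produced by earlier bandwidth choices. To our knowledge, this closed loop has not been solved before, and no critical dimension for it has been identified.

## 3 Preliminaries

### 3.1 Transformers within Self-consuming Training Loops

Let $\mu$ be the uniform probability measure on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$, and put $a=d/2$. Unmarked norms and inner products of functions are in $L^2(\mu)$. The real dataset $S_0$ has $n$ independent examples with $x\sim\mu$, $y\in\{-1,1\}$ and $\mathbb E[y\mid x]=f_*(x)$. We assume that $f_*$ is $C^4$ and nonconstant.

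Given a context $S=\{(x_l,y_l)\}$, the transformer predicts
$$\mathrm{TF}_B(S,x)=\frac{\sum_l y_l\,e^{Bx^\top x_l}}{\sum_l e^{Bx^\top x_l}}.$$
This is the map $\mathrm{softmax}(ZWZ^\top)ZV$ with one token per example and the query masked from itself. Here $V$ reads the label and $W=B\,\mathrm{diag}(I,0)$, so $\|W\|=B$.

Generation $j$ has a mixed dataset $\widetilde S_j$ of size $n_j=nN_j$, starting from $\widetilde S_0=S_0$. It chooses $B_j$, draws fresh queries from $\mu$, and samples their labels independently with means $\mathrm{TF}_{B_j}(\widetilde S_j,x)$. This produces $S_{j+1}$. We consider both protocols of Fu et al. (2025), with all sample sizes integers.

* **(P) Constant proportion.** For $j\ge1$, $\widetilde S_j$ consists of the first $\alpha n$ real examples and $S_j$, where $|S_j|=\bar\alpha n$, $\bar\alpha=1-\alpha$ and $0<\alpha<1$. Thus $N_j=1$.
* **(A) Augmentation.** $\widetilde S_j=S_0\cup\dots\cup S_j$, where $|S_j|=\lambda n$ for $j\geq1$ and $\lambda>0$. Thus $N_j=1+j\lambda$.

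### 3.2 Retrained Attention

**Definition 1** (Retrained Attention). Fix $0<\varepsilon<2/(d+4)$. Generation $j$ takes $B_j$ to be a measurable minimizer of
$$\widehat L_j(B)=\frac1{n_j}\sum_{l}\big(y_l-\mathrm{TF}_B(\widetilde S_j^{\setminus l},x_l)\big)^2\quad\text{over}\quad\mathcal B_j=\big[n^{\varepsilon},(n_j/n^{\varepsilon})^{2/d}\big].$$
Here $\widetilde S_j^{\setminus l}$ omits example $l$.

The interval only requires that the attention window be small and contain order $n^\varepsilon$ or more examples. The excess squared risk on real data is
$$\mathcal E_j(B)=\|\mathrm{TF}_B(\widetilde S_j,\cdot)-f_*\|^2,\qquad\mathcal E_j=\mathcal E_j(B_j).$$

Let $b=\frac12\Delta f_*\ne0$ and $\sigma^2=1-\|f_*\|^2>0$. Our units of attention scale and risk are
$$B_*=\Big(\frac{2\|b\|^2(4\pi)^a\,n}{a\sigma^2|\mathbb S^d|}\Big)^{1/(a+2)},\qquad r_n=\frac{\|b\|^2}{B_*^2}\asymp n^{-4/(d+4)}.$$

"With high probability" means with probability at least $1-n^{-D}$, for every fixed $D$ and all large $n$. Constants never depend on $n$ or $j$.

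## 4 General Theoretical Results

Write $t_j=B_*/B_j$ and $k_j(u)=e^{-t_ju}$, where $u>0$ represents a squared frequency. We define an inherited bias $m_j$ and a noise spectrum $P_j(u)$, starting from $m_0=0$ and $P_0=1$. Under (A),
$$m_{j+1}=m_j+\frac{\lambda t_j}{N_{j+1}},\qquad N_{j+1}^2P_{j+1}=(N_j+\lambda k_j)^2P_j+\lambda.\tag{1}$$
Under (P), $m_{j+1}=\bar\alpha(m_j+t_j)$ and $P_j=\alpha U_j^2+D_j$, where
$$U_0=1,\quad D_0=\bar\alpha,\quad U_{j+1}=1+\bar\alpha k_jU_j,\quad D_{j+1}=\bar\alpha+\bar\alpha^2k_j^2D_j.\tag{2}$$

In both cases $T_j=N_jP_j-1$ is nonnegative, and it is a nonincreasing function of the products $t_0u,\dots,t_{j-1}u$. With $\nu(du)=2^{a+1}u^{a-1}du/\Gamma(a+1)$, set
$$\mathcal R_j(t)=(m_j+t)^2+\int e^{-2tu}P_j\,d\nu,\qquad
\Phi_j(t)=t^2+\int\Big(e^{-2tu}P_j-\frac{2e^{-tu}T_j}{N_j}\Big)d\nu.$$
Finally, let $M_j(t)=t^2+1/(N_jt^a)$ and $M_j^*=\max_{r<j}M_r(t_r)$, with $M_0^*=0$.

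**Theorem 1** (Loss and Risk across Generations). *There is $c_0=c_0(d,\varepsilon)>0$ with the following property. Take either protocol, any $A>0$, and any rule that selects $B_j\in\mathcal B_j$ from the data produced so far. With high probability, for all $j\le n^A$ and all $B=B_*/t\in\mathcal B_j$,*
$$\Big|\frac{\widehat L_j(B)-\Lambda_j}{r_n}-\Phi_j(t)\Big|+\Big|\frac{\mathcal E_j(B)}{r_n}-\mathcal R_j(t)\Big|\le n^{-c_0}\big(M_j(t)+M_j^*\big),$$
*where the random number $\Lambda_j$ does not depend on $B$.*

**Remark 2. What Training Optimizes.** On real data, $\Phi_0=\mathcal R_0=t^2+2/(at^a)$, which is minimized at $t=1$. Later, $T_j$ measures the noise shared by distinct examples, which the loss treats as signal. Define
$$\mathcal J[F]=\int ze^{-z}(1-e^{-z})F(z)\,\nu(dz),\qquad G_j(t)=N_jt^{a+2}+\mathcal J[T_j(\cdot/t)].$$
Since $\int ze^{-2z}\nu(dz)=1$, differentiation gives
$$t\,\Phi_j'(t)=\frac{2\,(G_j(t)-1)}{N_jt^a}.\tag{3}$$
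The function $G_j$ is increasing, so $\Phi_j$ is minimized where $G_j=1$. Sharper attention in the past raises $T_j$ and hence sharpens attention now. This monotonicity drives our analysis.

**Remark 3. Proof Sketch of Theorem 1.** There are too many weight histories for a union bound. However, every product of attention kernels is a mixture of spherical averaging operators, and these form a one-parameter family. Martingale concentration over that family controls all histories at once.

## 5 Theoretical Analysis of Retrained Attention

### 5.1 Constant Proportion of Real Data

**Theorem 2.** *Consider retrained attention under (P), with any $d$, $\alpha$ and $A$. With high probability, for all $j\le n^A$,*
$$B_*/2\le B_j\le2B_*,\qquad\mathcal E_j\le C_d\,\alpha^{-2}r_n,$$
*where $C_d$ depends only on $d$.*

### 5.2 The Sharpening Exponent

Under (A), if $B_j$ grows like $j^{1/p}$, the rescaled spectrum $T_j$ approaches
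$$F_p(z)=\int_1^\infty p\,r^{-p-1}\Big[\exp\Big(2p\int_1^r e^{-zw}\frac{dw}w\Big)-1\Big]dr.\tag{4}$$
By (3), such growth is self-consistent when $H(p):=\mathcal J[F_p]$ equals one.

**Theorem 3.** *For every $d\geq1$, the equation $H(p)=1$ has a unique solution $p_d\in(0,a+2)$. The number*
$$\kappa_d=\frac d{2p_d}-1$$
*is negative for $d\le4$ and positive for $d\ge5$. Moreover, $\liminf_{d\to\infty}\kappa_d\ge1$.*

### 5.3 Synthetic Data Augmentation

**Theorem 4.** *Consider retrained attention under (A), with any $\lambda>0$.*

*(a) Let $d\ge5$, $\gamma>0$ and $0<A\kappa_d<\frac4{d+4}-\varepsilon$. With high probability, for all $1\le j\le n^A$,*
$$j^{1/p_d-\gamma}\lesssim\frac{B_j}{B_*}\lesssim j^{1/p_d+\gamma},\qquad j^{\kappa_d-\gamma}\lesssim\frac{\mathcal E_j}{r_n}\lesssim j^{\kappa_d+\gamma}.$$

*(b) Let $d\le4$ and $A>0$. With high probability, $\mathcal E_j\lesssim r_n$ for all $j\le n^A$.*

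*(c) Let $d$ be arbitrary and $0<q<2/d$. If training at each $j\ge1$ is further constrained by $B\le B_0N_j^{\,q}$, then the conclusion of (b) holds for every $A$.*

**Remark 4. Severity of the Collapse.** In (a), take $A\kappa_d=\frac4{d+4}-\frac32\varepsilon$ and $\gamma$ small. After polynomially many generations the excess risk exceeds $n^{-2\varepsilon}$, where $\varepsilon$ may be fixed arbitrarily small. The total variation distance between the generated and real distributions is at least $\mathcal E_j/4$, so it loses its rate too. In high dimension the growth is at least nearly linear. Linear growth is what Dohmatob et al. (2024) find for regression when the real data are discarded.

**Remark 5. Comparison with Previous Works.** For augmentation, Fu et al. (2025, Theorem 4) bound the cumulative distribution shift by a term logarithmic in $j$, assuming realizability and a common $B_W$. Our model is nonparametric and learns its scale. For $d\ge5$ its distance from the real distribution grows polynomially, whatever the constant $\lambda$.

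In contrast to the counterexamples of Barzilai and Shamir (2025), the learner here is a standard one, and it collapses for every smooth nonconstant target. Part (c), a regression counterpart of the bound of Hilbert et al. (2026), identifies the learned scale as the cause. In particular, capping growth at the clean-data exponent $q=2/(d+4)$ prevents collapse.

## 6 Conclusion

Once attention is retrained, the two standard remedies for model collapse behave differently. A constant proportion of real data preserves the clean rate in every dimension, while accumulation preserves it exactly when $d\le4$. Our results concern one head with one trained scale, uniform inputs and polynomial horizons. The value five comes from the softmax kernel and may change for other architectures.

## References

* D. Barzilai, O. Shamir. When models don't collapse: On the consistency of iterative MLE. NeurIPS, 2025.
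* Q. Bertrand et al. On the stability of iterative retraining of generative models on their own data. ICLR, 2024.
* L. Collins, A. Parulekar, A. Mokhtari, S. Sanghavi, S. Shakkottai. In-context learning with transformers: Softmax attention adapts to function Lipschitzness. arXiv:2402.11639, 2024.
* A. Dey, D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.
* E. Dohmatob, Y. Feng, J. Kempe. Model collapse demystified: The case of regression. arXiv:2402.07712, 2024.
* L. Erdős, A. Knowles, H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. Ann. Henri Poincaré 14, 2013.
* D. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.
* S. Fu, Y. Wang, Y. Chen, X. Tian, D. Tao. A theoretical perspective: How to prevent model collapse in self-consuming training loops. ICLR, 2025.
* M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. COLM, 2024.
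* W. Härdle, J. S. Marron. Optimal bandwidth selection in nonparametric regression function estimation. Ann. Statist. 13, 1985.
* T. Hilbert, D. Christensen, T. Svardal, L. Rønneberg, E. A. Stoltenberg. Posterior uncertainty for kernel density estimates via predictive inference. arXiv:2607.03927, 2026.
* H. Iwaniec. Rosser's sieve. Acta Arith. 36, 1980.
* J. Kazdan et al. Collapse or thrive? Perils and promises of synthetic data in a self-generating world. arXiv:2410.16713, 2024.
* J. Opsomer, Y. Wang, Y. Yang. Nonparametric regression with correlated errors. Statist. Sci. 16, 2001.
* S. Rosenberg. *The Laplacian on a Riemannian Manifold*. Cambridge University Press, 1997.
* I. Shumailov et al. AI models collapse when trained on recursively generated data. Nature 631, 2024.
* K. Wang, H. Niu, D. Li. Can generative artificial intelligence survive data contamination? arXiv:2602.16065, 2026.

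## A Appendix

### A.1 Auxiliary Definitions

Put $v=1/B$ and $v_j=1/B_j$. Let $K_v(x,x')\propto e^{x^\top x'/v}$ be normalized to be a Markov kernel with respect to $\mu$. These operators are self-adjoint and commute. Write $\rho$ for geodesic distance, and $\|g\|_v=\|g\|_\infty+\sqrt v\,\mathrm{Lip}(g)$.

Number the examples in order of creation. Let $I_j$ index $\widetilde S_j$, and let $\operatorname{avg}$ denote the average over $I_j$. Write
$$y_l=f_*(x_l)+g_l(x_l)+\xi_l.$$
Here $g_l=0$ for real examples, and $g_l=e_r:=\mathrm{TF}_{B_r}(\widetilde S_r,\cdot)-f_*$ for examples in $S_{r+1}$. We use two martingale structures.

* The function $g_l$ is determined by earlier examples, and $x_l$ is independent of them.
* Conditionally on all inputs, the $\xi_l$ are martingale differences with $|\xi_l|\le2$.

Define
$$\mu_j=\operatorname{avg}\delta_{x_l},\quad\Xi_j=\operatorname{avg}\xi_l\delta_{x_l},\quad\bar e_j=\operatorname{avg}g_l,\quad\Gamma_j=\max\{n^{-1},\max_{r<j}\|e_r\|_\infty\},$$
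$$\eta=\eta_j(v)=(n_jv^a)^{-1/2},\qquad\zeta=\max\{v+\eta,\ \max_{r<j}(v_r+\eta_r(v_r))\}.$$
On $\mathcal B_j$ we have $v\le n^{-\varepsilon}$ and $\eta\le n^{-\varepsilon/2}$. Also $\zeta^2\asymp r_n(M_j(t)+M_j^*)$.

Following Erdős et al. (2013), we write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\gamma>0$ we have $|X|\le n^\gamma Y$ with high probability, simultaneously in all parameters. Every sum to which we apply concentration is Lipschitz, with constant $n^{O(1)}$, in a bounded number of continuous parameters. Simultaneity therefore follows from a union bound over a polynomial net. In A.2 and A.3, $c>0$ depends only on $d,\varepsilon$ and may decrease from line to line.

### A.2 Auxiliary Lemmas

**Lemma 5.** *For $v\le1$ we have $K_v\lesssim v^{-a}$ and $\sqrt v|\nabla K_v|+\rho K_v/\sqrt v\lesssim K_{2v}$. Moreover,*
$$\|K_vf_*-f_*-vb\|_\infty\lesssim v^2,\qquad\|K_vb-b\|_\infty\lesssim v.$$
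*For any positive $v_1,\dots,v_r$ with sum $V\le1$,*
$$\operatorname{tr}(K_{v_1}\cdots K_{v_r})=|\mathbb S^d|(2\pi V)^{-a}\big(1+O(r^aV)\big).$$

*Proof.* We have $1-\cos\rho=\rho^2/2+O(\rho^4)$ and $1-\cos\rho\ge2\rho^2/\pi^2$. These give the pointwise bounds and the expansion
$$K_v=|\mathbb S^d|(2\pi v)^{-a}\big[e^{-\rho^2/2v}+O(ve^{-\rho^2/8v})\big].$$
The mean of $f_*$ over a geodesic sphere of radius $\rho$ is $f_*+\rho^2\Delta f_*/(2d)+O(\rho^4)$. That of $b$ is $b+O(\rho^2)$. Integrating gives the two bias estimates.

The kernel of $e^{v\Delta/2}$ has the same expansion up to an additive $O(v)$, by the short-time heat kernel expansion (Rosenberg, 1997, Chapter 3). The two kernels thus differ by $O(v)$ in $L^1$ and by $O(v^{1-a})$ in $L^\infty$. Replace the factors in the trace by heat kernels one at a time. Bound the factor with the largest $v_i\ge V/r$ in $L^\infty$, and the others in $L^1$. The total error is $O(V(V/r)^{-a})$. The semigroup property finishes the proof. ∎

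**Lemma 6.** *(a) For coefficients that depend only on the inputs,*
$$\sum_l\omega_l\xi_l\prec\Big(\sum\omega_l^2\Big)^{1/2},\qquad\sum_{l\ne m}\omega_{lm}\xi_l\xi_m\prec\Big(\sum\omega_{lm}^2\Big)^{1/2}.$$
*(b) We have $K_v\mu_j-1\prec\eta$ and $\|K_v\Xi_j\|_v\prec\eta$. Also,*
$$\operatorname{avg}K_v(x,x_l)(f_*(x_l)-f_*(x))-vb(x)\prec v^2+\sqrt v\,\eta,$$
$$\operatorname{avg}K_v(x,x_l)g_l(x_l)-K_v\bar e_j(x)\prec\eta\Gamma_j.$$
*(c) Simultaneously for all Lipschitz functions $g$,*
$$\operatorname{avg}g(x_l)-\int g\,d\mu\prec n^{-c}\|g\|_v,\qquad\operatorname{avg}g_l(x_l)g(x_l)-\langle\bar e_j,g\rangle\prec n^{-c}\Gamma_j\|g\|_v.$$

*Proof.* We use the inequality of Freedman (1975). A martingale with increments bounded by $R$ and total conditional variance at most $V$ deviates by $x$ with probability at most $2\exp(-x^2/(2V+2Rx/3))$.

This gives the linear bound in (a). For the quadratic bound, apply the linear one to each predictable coefficient $\sum_{m<l}(\omega_{lm}+\omega_{ml})\xi_m$. Truncate these coefficients at their high-probability bounds and apply the inequality again.

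In (b), the summands $K_v(x,x_l)$ have size and variance $O(v^{-a})$. Multiplying by $f_*(x_l)-f_*(x)$ gains a factor $\sqrt v$ in size and $v$ in variance. The bound for $K_v\Xi_j$ and its gradient follows from (a), Lemma 5 and $K_{2v}\mu_j\prec1$. For sums involving $g_l$, use the predictable functions $g_l\mathbf 1\{\|g_l\|_\infty\le2^{-k}\}$ at each of $O(\log n)$ dyadic levels. Then select the level just above $\Gamma_j$.

For (c), take a dyadic $s\asymp n^{-\varepsilon/(2d)}\sqrt v$ and the Voronoi cells of a maximal $s$-separated set. Each cell has expected count $\gtrsim n^{\varepsilon/2}$. When $g$ is the indicator of a cell $U$, the two errors are therefore $O_\prec(n^{-\varepsilon/4}\mu(U))$ and $O_\prec(n^{-\varepsilon/4}\Gamma_j\mu(U))$. A Lipschitz $g$ oscillates by $O(n^{-\varepsilon/(2d)}\|g\|_v)$ on each cell. Sum over the cells. ∎

**Lemma 7.** *Let $p>0$, and let $P_j^{(p)},T_j^{(p)}$ be given by (1) with $t_r=N_r^{-1/p}$. Then*
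$$P_j^{(p)}(u)\lesssim N_j^{-1}+\min(1,u^{-p}),\qquad\lim_{j\to\infty}T_j^{(p)}(zN_j^{1/p})=F_p(z).$$
*In particular, $T_j^{(p)}(zN_j^{1/p})$ and $F_p(z)$ are $O(1+z^{-p})$.*

*Proof.* Solving (1), with $\lambda_0=1$ and $\lambda_r=\lambda$ for $r\geq1$, gives
$$N_jP_j=\sum_{r=0}^j\frac{\lambda_r}{N_j}\prod_{l=r}^{j-1}\Big(1+\frac{\lambda k_l}{N_l}\Big)^2.\tag{5}$$
At $u=zN_j^{1/p}$, convergence of Riemann sums gives the limit
$$\int_0^1\exp\Big(2\int_x^1e^{-zs^{-1/p}}\frac{ds}s\Big)dx=1+F_p(z).\tag{6}$$
The equality uses the substitutions $x=r^{-p}$ and $s=w^{-p}$.

For the upper bound, let $r\le j$ be the largest index with $N_r\le\max(1,u^p)$. For $l<r$ we have $k_l\le1/(t_lu)\le(N_l/N_r)^{1/p}$. Hence $\sum_{l<r}\lambda k_l/N_l\lesssim1$, and (5) gives $P_r\lesssim1/N_r$. By (1),
$$P_j\le P_r+\sum_{l>r}\lambda/N_l^2\lesssim1/N_r.$$
Finally, either $r=j$ or $N_r\gtrsim\max(1,u^p)$. ∎

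### A.3 Proof of Theorem 1

**Linearizing the Predictor.** Let $e=\mathrm{TF}_{1/v}(\widetilde S_j,\cdot)-f_*$ and
$$h=K_v\bar e_j+K_v\Xi_j+vb.$$
Apply Lemma 6(b) to the numerator and denominator of $e$. This gives
$$\|h\|_v\prec v+\eta+\Gamma_j,\qquad\|e-h\|_\infty\prec n^{-c}(v+\eta+\Gamma_j).$$

We have $\bar e_{j+1}=\theta_j\bar e_j+w_je_j$. Here $(\theta_j,w_j)=(0,\bar\alpha)$ under (P), and $(\theta_j,w_j)=(N_j,\lambda)/N_{j+1}$ under (A). Unrolling gives
$$\bar e_j=\sum_R\pi_RQ_R\big(K_{v_s}\Xi_s+v_sb+\mathrm{err}_s\big).\tag{7}$$
The sum is over nonempty $R\subset\{0,\dots,j-1\}$, with $s=\min R$. The term $\mathrm{err}_s$ is the value of $e-h$ at generation $s$, and
$$Q_R=\prod_{r\in R\setminus\{s\}}K_{v_r},\qquad\pi_R=\prod_{r\in R}w_r\prod_{s<r<j,\ r\notin R}\theta_r.$$

Under (P), the sets of size $k$ have total weight at most $\bar\alpha^k$. Under (A), they have total weight at most $(\log N_j)^k/k!$, and $\sum_R\pi_R=\sum_{s<j}w_s\le\log N_j$. In both cases the total weight is $O(\log n)$, and the sets with $|R|>\log^2n$ have weight smaller than every power of $1/n$.

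Each $Q_R$ contracts the supremum norm. Thus (7) gives $\Gamma_j\prec\zeta+n^{-c}\Gamma_j$, and hence
$$\Gamma_j+\|h\|_v\prec\zeta,\qquad\|e-h\|_\infty\prec n^{-c}\zeta,\qquad\mathcal E_j(B)=\|h\|^2+O_\prec(n^{-c}\zeta^2).\tag{8}$$
In the rest of this proof, $\approx$ denotes equality up to $O_\prec(n^{-c}\zeta^2)$.

**Expanding the Training Loss.** Let $\omega_{lm}$ be the leave-one-out attention weights. They depend only on the inputs, with $\omega_{ll}=0$ and
$$\omega_{lm}=n_j^{-1}K_v(x_l,x_m)(1+O_\prec(\eta))\prec\eta^2\qquad(l\ne m).$$
The leave-one-out error is $\hat e_l=\sum_m\omega_{lm}y_m-f_*(x_l)=e(x_l)+O_\prec(\eta^2)$. By (8) and Lemma 6(c),
$$\operatorname{avg}\hat e_l^2\approx\|h\|^2,\qquad\operatorname{avg}g_l(x_l)\hat e_l\approx\langle\bar e_j,h\rangle.$$

To evaluate $\operatorname{avg}\xi_l\hat e_l$, split
$$\hat e_l=\sum_m\omega_{lm}\xi_m+\sum_m\omega_{lm}(f_*(x_m)-f_*(x_l))+\sum_m\omega_{lm}g_m(x_m).$$
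We have $\sum_{l,m}\omega_{lm}^2\prec n_j\eta^2$. The second sum depends only on the inputs and is $O_\prec(v+\eta)$. By Lemma 6(a), the first two sums contribute $O_\prec(\zeta n_j^{-1/2})$. This is negligible because $n_j^{-1/2}=\eta v^{a/2}$.

For the third sum, Lemma 6(a) gives $\sum_l\omega_{lm}\xi_l=K_v\Xi_j(x_m)+O_\prec(\eta^2)$. Exchanging the sums and using Lemma 6(c) yields $\operatorname{avg}\xi_l\hat e_l\approx\langle\bar e_j,K_v\Xi_j\rangle$. Therefore
$$\widehat L_j(B)-\operatorname{avg}(y_l-f_*(x_l))^2\approx\|h\|^2-2\langle\bar e_j,h+K_v\Xi_j\rangle.\tag{9}$$

**Controlling All Weight Histories.** We claim that, simultaneously for all generations $s,s'$, all feasible $v,v'$ and all products $Q$ of attention kernels,
$$\langle K_v\Xi_s,QK_{v'}\Xi_{s'}\rangle=\sigma^2\frac{|I_s\cap I_{s'}|}{n_sn_{s'}}\operatorname{tr}(K_vQK_{v'})+O_\prec\big(n^{-c}\eta_s(v)\eta_{s'}(v')\big),\tag{10}$$
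$$\langle Qb,K_v\Xi_s\rangle\prec n_s^{-1/2}.\tag{11}$$

Each such $Q$ is a probability mixture of the operators that average over a geodesic sphere of radius $\varphi\in[0,\pi]$. By linearity it suffices to treat these operators, uniformly in $\varphi$. Then (11) is Lemma 6(a).

For (10), let $\mathcal K\ge0$ be the kernel of $K_vQK_{v'}$. It is constant on the diagonal, where it equals the trace. It also satisfies
$$\mathcal K\lesssim\max(v,v')^{-a},\qquad n_{s'}^{-1}\sum_{m\in I_{s'}}\mathcal K(x,x_m)\le\|K_{v'}\mu_{s'}\|_\infty\prec1.$$
By Lemma 6(a), the off-diagonal terms contribute $O_\prec(\eta_s(v)\eta_{s'}(v')\min(v,v')^{a/2})$.

On the diagonal, $\xi_l$ has conditional variance $1-(f_*+g_l)^2(x_l)$, and $\|g_l\|_\infty\prec n^{-c}$. Since $|I_s\cap I_{s'}|\gtrsim n$, Freedman's inequality shows that the mean of $\xi_l^2$ over this set is $\sigma^2+O_\prec(n^{-c})$. This proves (10).

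**Identifying the Scalar Recursion.** Take centered scalar Gaussians $\mathsf X_s$, independent of the data, with covariances $n|I_s\cap I_{s'}|/(n_sn_{s'})$. Let $\mathsf E$ denote expectation over them. Lemma 5 and the definition of $B_*$ give, for $O(\log^2n)$ factors,
$$\frac{\sigma^2}n\operatorname{tr}\prod_iK_{v_i}=(1+O(n^{-c}))\,r_n\int\prod_ie^{-B_*v_iu}\,\nu(du).$$
For such products $Q$, Lemma 5 also gives $Qb=b+O(n^{-c})$.

The scalar counterparts of (7) are
$$\mathsf Z_j(u)=\sum_R\pi_R\,\mathsf X_s\prod_{r\in R}k_r(u),\qquad m_j=\sum_R\pi_Rt_s.$$
Put $\mathsf Y_j=\mathsf Z_j+\mathsf X_j$. Expand the inner products in (9) using (7), and apply (10) and (11) to each pair of terms. The pairs have total weight $O(\log^2n)$, and sets with $|R|>\log^2n$ are negligible on both sides. We obtain
$$\|h\|^2\approx r_n\Big[(m_j+t)^2+\int e^{-2tu}\,\mathsf E\mathsf Y_j^2\,d\nu\Big],$$
$$\langle\bar e_j,h+K_v\Xi_j\rangle\approx r_n\Big[m_j(m_j+t)+\int e^{-tu}\big(\mathsf E\mathsf Y_j^2-N_j^{-1}\big)d\nu\Big].$$

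Under (A), $\mathsf Y_{j+1}$ equals $(\theta_j+w_jk_j)\mathsf Y_j$ plus independent noise of variance $\lambda/N_{j+1}^2$. Under (P), $\mathsf Y_{j+1}=\bar\alpha k_j\mathsf Y_j+\mathsf X_{j+1}$, where each $\mathsf X_j$ is a common variable of variance $\alpha$ plus an independent one of variance $\bar\alpha$. By (1) and (2), $\mathsf E\mathsf Y_j^2=P_j$ in both cases. Substituting in (8) and (9) proves the theorem, with $\Lambda_j=\operatorname{avg}(y_l-f_*(x_l))^2-r_nm_j^2$. ∎

### A.4 Proof of Theorem 2

Here and in A.6 we work on the event of Theorem 1, with $n$ large. Call $\tau$ *feasible* at generation $j$ if training may select $B_*/\tau$. Without a cap, this holds whenever
$$\tau=O(1)\quad\text{and}\quad M_j(\tau)=o\big(n^{4/(d+4)-\varepsilon}\big).\tag{12}$$

**Lemma 8.** *Fix $\delta\in(0,1)$. Suppose $\tau$ is feasible and $M_j^*\le n^{c_0/2}M_j(\tau)$. If $G_j(\tau)\ge1+\delta$, then $t_j\le(1+\delta)\tau$. If $G_j(\tau)\le1-\delta$, then $t_j\ge\tau/(1+\delta)$.*

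*Proof.* We have $M_j(t)\le(G_j(t)+1)/(N_jt^a)$. So (3) gives $|t\Phi_j'(t)|\ge\delta M_j(t)/2$ wherever $|G_j-1|\ge\delta$.

In the first case, let $t>(1+\delta)\tau$. Integrating over $[\tau,(1+\delta)\tau]$ and over $[t/(1+\delta),t]$ shows that
$$\Phi_j(t)-\Phi_j(\tau)\gtrsim M_j(t)+M_j(\tau).$$
The errors in Theorem 1 total at most $3n^{-c_0/2}(M_j(t)+M_j(\tau))$. Hence $t$ is not a minimizer. The second case is symmetric. ∎

*Proof of Theorem 2.* Assume inductively that $t_r\in[1/2,2]$ for $r<j$, so that $M_j^*=O(1)$. Since $G_j(4/3)\ge3/2$, Lemma 8 gives $t_j\le2$.

For the lower bound, put $k=e^{-u/2}$ and $x=\bar\alpha k$. By (2), $U_j\le1/(1-x)$ and $D_j\le\bar\alpha/(1-x^2)$. Thus
$$T_j\le\alpha\frac{x(2-x)}{(1-x)^2}+\bar\alpha\frac{x^2}{1-x^2}.$$
Now $(1-x)^2=(\alpha+\bar\alpha(1-k))^2\ge4\alpha\bar\alpha(1-k)$ and $1-k\le1-x$. Consequently,
$$(1-k)T_j\le k\Big(\frac{2-x}4+\frac x{1+x}\Big)\le\frac34k.$$
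This gives
$$G_j(\tau)\le\tau^{a+2}+\tfrac34\mathcal J\big[(e^{z/(2\tau)}-1)^{-1}\big].$$
The right side is continuous in $\tau$ and equals $2^{-a-2}+3/4<1$ at $\tau=1/2$. Lemma 8, with small $\delta$ and $\tau=(1+\delta)/2$, gives $t_j\ge1/2$.

Finally, $m_j+t_j\le2/\alpha$ and $P_j\le2/\alpha$. Theorem 1 gives the risk bound. ∎

### A.5 Proof of Theorem 3

**Existence and Uniqueness.** By (6), $F_p$ is continuous and strictly increasing in $p$, and it vanishes as $p\downarrow0$. By Lemma 7 and dominated convergence, the same holds for $H$ on $(0,a+2)$. For $z\le1$, restricting the integral for $1+F_p$ to $r\ge1/z$ gives $1+F_p(z)\ge e^{-2p}z^{-p}$. Hence $H(p)\to\infty$ as $p\uparrow a+2$. So $p_d$ exists and is unique, and $\kappa_d$ has the sign of $H(a)-1$.

**An Adjoint Identity.** Expanding the exponential in (4) shows that $F_p(z)=\int e^{-sz}\varrho_p(ds)$ for a positive measure on $[1,\infty)$. The linear term gives
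$$\varrho_p(ds)\ge2p\,s^{-p-1}ds.\tag{13}$$
With $\beta=a+2$, we have $H(p)=\int\psi\,d\varrho_p$, where
$$\psi(s)=\Big(\frac2{s+1}\Big)^{a+1}-\Big(\frac2{s+2}\Big)^{a+1}=2^{a+1}(a+1)\int_1^2(s+w)^{-\beta}dw.$$

Substituting $r\mapsto r/z$ in (4) and differentiating gives
$$-zF_p'+pF_p-2pe^{-z}F_p=2pe^{-z}.$$
We pass to the adjoint equation, as is customary for the delay equations of sieve theory (Iwaniec, 1980). Define
$$\mathcal L\chi(s)=-s\chi'(s)+a\chi(s)-2a\chi(s+1).$$
Let $\chi$ be the Laplace transform of a function $\phi$ with $0\le\phi(z)\lesssim z^{a+1}$. Integrating the differential equation at $p=a$ against $\phi$ yields
$$\int\mathcal L\chi\,d\varrho_a=2a\chi(1).\tag{14}$$
Fubini's theorem applies because $F_a$ and $|zF_a'|$ are $O(z^{-a})$ at zero and $O(e^{-z})$ at infinity. All three test functions below have the required form.

**Dimensions $d\le3$.** Here $\beta\le4$. Monotonicity of power means and the reverse Minkowski inequality give, for $s\ge1$,
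$$\Big(\int_1^2(s+w)^{-\beta}dw\Big)^{-1/\beta}\ge s-1+\Big(\int_1^2(1+w)^{-4}dw\Big)^{-1/4}=s-1+\Big(\frac{648}{19}\Big)^{1/4}>s+1.4.$$
Put $Z=s+1.4$ and $\chi=Z^{-\beta}$. Then $\psi\le2^{a+1}(a+1)\chi$, and
$$\frac{\mathcal L\chi}\chi=2+\frac1Z\Big[2aZ\big(1-(1+1/Z)^{-\beta}\big)-1.4\beta\Big].$$
The bracket increases with $Z$, by concavity of $x\mapsto1-(1+x)^{-\beta}$. At $Z=2.4$ it exceeds $-2.4$, $-1.2$ and $0$ for $d=1,2,3$ respectively. Thus $\mathcal L\chi\ge(a+\frac12)\chi$, and (14) gives
$$H(a)\le\frac{a(a+1)}{a+1/2}\Big(\frac56\Big)^{a+2}.$$
The three values are below $0.48$, $0.78$ and $0.991$.

**Dimension $d=4$.** Take
$$\chi(s)=\frac{49}{2(2s+1)(s+1)^2(s+7)}.$$
Direct expansion gives
$$\mathcal L\chi-\psi=\frac{8s^8+122s^7+307s^6+6013s^5+49040s^4+115936s^3+92988s^2+980s-19208}{2(s+1)^3(s+2)^3(2s+1)^2(s+7)^2(2s+3)(s+8)},$$
which is positive for $s\ge1$. Note that $\int_1^\infty4s^{-3}(2\chi-s\chi')\,ds=4\chi(1)$. Together with (13) and (14), this gives
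$$H(2)\le4\chi(1)-\int_1^\infty\frac{4(\mathcal L\chi-\psi)}{s^3}ds=\int_1^\infty\frac{4\psi}{s^3}ds+\int_1^\infty\frac{392\,ds}{s^3(2s+3)(s+2)^2(s+8)}.$$
By partial fractions, the two integrals are
$$192\log2-6\log3-\frac{1132}9<0.7149,$$
$$392\Big[\frac{32}{351}\log\frac52-\Big(\frac5{72}+\frac1{119808}\Big)\log3-\frac5{768}\Big]<0.2840.$$
Hence $H(2)<0.9989<1$.

**Dimensions $d\ge5$.** Take $\chi=\psi$ and fix $s\ge1$. Let $X$ be the mean of $1/(s+w)$ under the density proportional to $(s+w)^{-\beta}$ on $[1,2]$, and put $x=\beta X$. Then $1/X=s+\bar w$, where $\bar w\in[1,3/2]$ is the mean of $w$ under the density proportional to $(s+w)^{-\beta-1}$.

We have $-s\psi'/\psi=\beta-\bar wx$. Jensen's inequality gives $\psi(s+1)/\psi(s)\ge(1+X)^{-\beta}$. Therefore
$$\frac{\mathcal L\psi}\psi\le2a+2-Y,\qquad Y=\bar wx+2a(1+x/\beta)^{-\beta}.$$
We show that $Y\ge3.21$. Since $\bar w\geq1$, we may assume $x\le3.21$.

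Put $k=(\beta+1)/(s+1)$, so that $k\le\frac{11}9\cdot\frac54x$. The density defining $\bar w$ has increasing likelihood ratio with respect to $e^{-kw}$. Hence
$$\bar w\ge\frac32+\frac1k-\frac12\coth\frac k2\ge\frac32-\frac k{12}\ge1.5-0.13x.$$

For fixed $x$, the logarithmic derivative in $a$ of the second term of $Y$ is at least $1/a-x^2/(2\beta^2)$. This is positive because $\beta^2\ge8a$. That term is therefore at least
$$5(1+2x/9)^{-9/2}\ge\max\{3.68-1.66x,\ 2.51-0.79x\},$$
where we used the tangents at $x=1$ and $x=1.8$. It follows that
$$Y\ge3.68-0.16x-0.13x^2\ \text{ on }[0,1.3],\qquad Y\ge2.51+0.71x-0.13x^2\ \text{ on }[1.3,3.21].$$
Both bounds are concave and exceed $3.21$ at the endpoints, so $Y\ge3.21$.

Now (14) gives $2a\psi(1)\le(2a-1.21)H(a)$. Since $a(2/3)^a$ decreases for $a\ge5/2$,
$$2a\psi(1)=2a-2a(2/3)^{a+1}\ge2a-5(2/3)^{7/2}>2a-1.21.$$
Thus $H(a)>1$.

**Large Dimensions.** Fix $\vartheta\in(1/2,1)$. By (13), as $a\to\infty$,
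$$H(\vartheta a)\ge2\int_0^\infty e^{-x}\psi\big(e^{x/(\vartheta a)}\big)dx\longrightarrow\frac{4\vartheta}{2\vartheta+1}>1.$$
Hence $\limsup p_d/a\le1/2$, that is, $\liminf\kappa_d\ge1$. ∎

### A.6 Proof of Theorem 4

We first construct deterministic barriers for the sequence $t_j$.

**Lemma 9.** *(a) If $p_d<p<a+2$, there are $\delta\in(0,1)$ and $\overline t_j\asymp N_j^{-1/p}$ such that, for every $j$,*
$$t_r\le\overline t_r\ \text{ for all }r<j\quad\Longrightarrow\quad G_j\big(\overline t_j/(1+\delta)\big)\ge1+\delta.$$
*(b) If $0<p<p_d$, there are $\delta\in(0,1)$ and $\underline t_j\asymp N_j^{-1/p}$ such that, for every $j$,*
$$t_r\ge\underline t_r\ \text{ for all }r<j\quad\Longrightarrow\quad G_j\big((1+\delta)\underline t_j\big)\le1-\delta.$$

*Proof.* (a) Since $H(p)>1$, we can choose $\delta$ with $\mathcal J[F_p((1+\delta)\,\cdot)]>1+\delta$. Let $\overline t_j=CN_j^{-1/p}$ and $\tau=\overline t_j/(1+\delta)$. Monotonicity of $T_j$ gives
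$$T_j(z/\tau)\ge T_j^{(p)}\big((1+\delta)zN_j^{1/p}\big),$$
and the right side does not involve $C$. By Lemma 7, the conclusion holds for all $j\ge j_0$, with $j_0$ independent of $C$. Choose $C$ so that $N_j\tau^{a+2}\ge2$ for $j<j_0$.

(b) Choose $\delta$ with $\mathcal J[F_p(\cdot/(1+\delta))]<1-\delta$. Suppose $t_r\ge c_1N_r^{-1/p}$ for $r<j$, where $c_1\le1$, and put $\tau=(1+\delta)c_1N_j^{-1/p}$. Then
$$G_j(\tau)\le2^{a+2}N_j^{1-(a+2)/p}+\mathcal J\Big[T_j^{(p)}\big(\cdot\,N_j^{1/p}/(1+\delta)\big)\Big].$$
By Lemma 7 and dominated convergence, this is at most $1-\delta$ for all $j\ge j_0$, with $j_0$ independent of $c_1$.

For $j<j_0$, choose the $\underline t_j$ successively small enough for the conclusion to hold. This is possible because $T_j$ is bounded and, given positive lower bounds on the earlier $t_r$, tends to zero uniformly as $u\to\infty$. Then take $c_1$ with $c_1N_j^{-1/p}\le\underline t_j$ for $j<j_0$, and set $\underline t_j=c_1N_j^{-1/p}$ for $j\ge j_0$. ∎

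We also record a risk bound. Suppose $N_r^{-1/p}\lesssim t_r\lesssim N_r^{-q'}$ for all $r\le j$, with $q'>0$ and $p\ne a$. Then $m_j=O(1)$ by (1). Integrating the bound of Lemma 7, and using $P_j\ge1/N_j$, gives
$$\frac1{N_jt_j^a}\lesssim\mathcal R_j(t_j)\lesssim1+N_j^{a/p-1}.\tag{15}$$

**Proof of (a).** By Theorem 3, $p_d<a$. Choose $p'<p_d<p''<a$, and put $\kappa'=a/p'-1$ and $\kappa''=a/p''-1>0$. Take $p',p''$ so close to $p_d$ that
$$A\kappa'<\frac4{d+4}-\varepsilon,\qquad A(\kappa'-\kappa'')<\frac{c_0}4.$$
Use Lemma 9(b) with $p'$ and Lemma 9(a) with $p''$. Assume inductively that $\underline t_r\le t_r\le\overline t_r$ for $r<j$. Both test points $\tau$ of Lemma 9 are $O(1)$ and satisfy
$$N_j^{\kappa''}\lesssim M_j(\tau)\lesssim N_j^{\kappa'},\qquad M_j^*\lesssim N_j^{\kappa'}.$$
They are feasible by (12), and $M_j^*\le n^{c_0/2}M_j(\tau)$. Lemma 8 gives $\underline t_j\le t_j\le\overline t_j$, which closes the induction.

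By (15), $N_j^{\kappa''}\lesssim\mathcal R_j(t_j)\lesssim N_j^{\kappa'}$. The error in Theorem 1 is $O(n^{-c_0}N_j^{\kappa'})=o(N_j^{\kappa''})$. Taking $p',p''$ close enough to $p_d$ in terms of $\gamma$ proves (a).

**Proof of (b).** By Theorem 3, $p_d>a$. Choose $p\in(a,p_d)$ and $0<q'\le1/(a+2)$ with
$$A(1-a/p)<c_0/4,\qquad2Aq'<c_0/4.$$
Take $\underline t_j$ from Lemma 9(b), and assume inductively that $\underline t_r\le t_r\le2N_r^{-q'}$ for $r<j$. Then $M_j^*=O(1)$.

The test points $(1+\delta)\underline t_j$ and $\frac43N_j^{-q'}$ both satisfy $n^{-c_0/4}\lesssim M_j(\tau)\lesssim1$, so Lemma 8 applies to them. The first gives $t_j\ge\underline t_j$. At the second, $G_j\ge(4/3)^{a+2}>3/2$, which gives $t_j\le2N_j^{-q'}$. Now (15) and Theorem 1 give $\mathcal E_j\lesssim r_n$.

**Proof of (c).** Since $G_0(t)=t^{a+2}$, Lemma 8 gives $1/2\le t_0\le4/3$. Choose $p>a$ with $1/p\ge q$. The cap then forces $t_j\ge\frac12N_j^{-1/p}$.

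Choose $q'$ as in (b), with also $q'\le q$. The test point $\frac43N_j^{-q'}$ respects the cap, so the induction in (b) again gives $t_j\le2N_j^{-q'}$. The result follows from (15) and Theorem 1. ∎
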